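\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\newcommand{\DDD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On the least semi-separability rank\\ of differentiation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iserles has shown that orthonormal bases built from Jacobi polynomials have differentiation matrices of semi-separability rank~2, so that the $k$th derivative is represented with rank at most $2k$. We determine how far these ranks can be lowered. We allow every orthonormal basis of $\mathrm{L}_2(-1,1)$ which lies in $\mathrm{H}^k$ and obeys $m=\lceil k/2\rceil$ zero boundary conditions at each endpoint, and we test it on analytic functions with the same boundary conditions. If the matrix of the $k$th derivative has rank at most~1, the best possible error of $N$-term expansions is of order $N^{-k-1/2}$. If its rank is less than $2m$, convergence is at best root-exponential, while rank $2m$ allows geometric convergence. Root-exponential convergence is attained with rank~2 for every $k$, by a basis which depends on $k$ and is real when $k$ is even. With $k$ zero conditions at each endpoint, the rank $2k$ is optimal among bases that converge faster than root-exponentially. Finally, for $k=1$ no real basis has rank less than~2, however slowly it converges.
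\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the tension between two requirements of a spectral method: cheap linear algebra and rapid convergence. Its tools come from rational approximation and from the spectral theory of ordinary differential operators.

\subsection{Spectral methods and differentiation matrices}

Consider an evolution equation in $(-1,1)$ with zero boundary conditions, whose leading term is a spatial derivative of order $k\geq1$. Diffusion corresponds to $k=2$, the Korteweg--de Vries equation to $k=3$ and the vibrating beam to $k=4$. A spectral method expands the solution in an orthonormal basis $\Phi=\{\varphi_n\}_{n\in\mathbb{Z}_+}$ of $\mathrm{L}_2(-1,1)$ and replaces the $k$th derivative by the matrix
\[
  \DDD^{[k]}_{i,j}=\ip{\varphi_i^{(k)}}{\varphi_j},\quad i,j\in\mathbb{Z}_+,
  \qquad\text{where}\quad \ip{u}{v}=\int_{-1}^1u\bar v\dd x.
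\]
Functions are complex-valued unless stated otherwise. We denote by $\mathrm{H}_0^p$ the functions in the Sobolev space $\mathrm{H}^p(-1,1)$ whose derivatives of order less than $p$ vanish at $\pm1$, and set
\[
  m=\lceil k/2\rceil,\qquad \XX=\mathrm{H}^k\cap\mathrm{H}_0^m.
\]
This is the least $m$ for which all boundary terms disappear when the $k$ derivatives are moved from one factor of the inner product to the other. We call an orthonormal basis \emph{admissible} if it is contained in $\XX$. In that case $\DDD^{[k]}$ is Hermitian for even $k$ and skew-Hermitian for odd $k$. Parseval's identity and integration by parts show that it is the $k$th power of the differentiation matrix $\DDD=\DDD^{[1]}$, the product being formed from left to right.

The quality of approximation is measured by
\[
  e_N(f)=\dist(f,V_N),\qquad V_N=\operatorname{span}\{\varphi_0,\ldots,\varphi_{N-1}\}.
\]
Norms and distances are in $\mathrm{L}_2$ unless another space is indicated.

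\subsection{Semi-separability}

The \emph{semi-separability rank} of a matrix is the supremum of the ranks of its submatrices lying strictly above or strictly below the diagonal. A small rank permits products and linear solves at a cost linear in the dimension (Vandebril, Van Barel \& Mastronardi 2008). For fixed $k$, the \emph{rank of $\Phi$} will mean the semi-separability rank of $\DDD^{[k]}$.

On the real line there are many bases with a tridiagonal $\DDD$ (Iserles \& Webb 2019). The known bases of this kind in an interval with zero boundary conditions appear to approximate poorly (Iserles \& Webb 2026). As an alternative, Iserles (2023) introduced the W-functions $\sqrt{w}\,p_n$, where the $p_n$ are orthonormal polynomials for the weight $w$. Iserles (2025) proved that the Jacobi weight $(1-x)^\alpha(1+x)^\beta$ gives a matrix $\DDD$ of rank~2. (The rank~1 of the ultraspherical case refers to the two matrices obtained after splitting $\DDD$ by parity.) He also proved that ranks are subadditive under multiplication, provided that the relevant series converge. The resulting bound for $\DDD^k$ is $2k$, hence the advantage of semi-separability fades as the order grows.

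These are upper bounds for particular bases. We ask what is possible when the basis is arbitrary.

\subsection{A plan of this paper}

For admissible bases, and for $f\in\XX$ analytic in a neighbourhood of $[-1,1]$, the answer is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
rank at most & lower bound & attainable error & attained with\\
\hline
$1$ & $cN^{-k-1/2}$ & $O(N^{-k-1/2})$ & rank at most 1\\
$r$, where $2\leq r<2m$ & $c\,\ee^{-C\sqrt N}$ & $O(\ee^{-c\sqrt N})$ & rank 2\\
$2m$ & & geometric & Jacobi, $\alpha=\beta=2m$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for every $N$, for the largest error among $2m$ polynomials in $\XX$ that depend only on $k$. Thus every basis of the given rank is subject to the bound, for infinitely many $N$, on one of these polynomials. The middle row is present for $k\geq3$. It shows that the rank need not grow with the order of the derivative, even for spectral accuracy, but that it must grow linearly if convergence is to be faster than root-exponential.

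Section~2 prepares the ground. Section~3 contains the lower bounds. There we also prove that $2k$ is optimal for bases in $\mathrm{H}_0^k$ that converge faster than root-exponentially, and that for $k=1$ no real admissible basis has rank less than~2. The bases of small rank are constructed in Section~4, and Section~5 discusses what remains open.

Several ingredients have a history. The link between rational Krylov spaces and semi-separability is known from Fasino (2005) and Van Barel, Fasino, Gemignani \& Mastronardi (2005). The product in Section~4 and the logarithmic integral in Section~3 are those used by Newman (1964) to approximate $|x|$ by rational functions. Our algebraic barrier is akin to the lower bounds for rational approximation of delay systems in Glover, Lam \& Partington (1991). Correcting an eigenfunction expansion by boundary terms goes back to Krylov and Lanczos; see Adcock (2011) for polyharmonic eigenfunctions and their asymptotics. Finally, that $2m$ boundary conditions on polynomials cost a perturbation of rank $2m$ is also familiar from the almost-banded matrices of Olver \& Townsend (2013). To our knowledge, the lower bounds over all bases and the spectrally accurate bases of rank~2 for $k\geq3$ are new.

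\section{Defects and eigenfunctions}

We collect here the facts used in both halves of the argument. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. Let
\[
  L=\Bigl(-\ii\frac{\mathrm{d}}{\mathrm{d}x}\Bigr)^{k},\qquad \delta(V)=\dim\,(V+LV)/V
\]
for a finite-dimensional $V\subset\XX$. We call $\delta(V)$ the \emph{defect} of $V$. Since $\Phi$ is complete, the rows of the block $(\DDD^{[k]}_{i,j})_{i<N\leq j}$ are the coordinates of the projections of $\varphi_0^{(k)},\ldots,\varphi_{N-1}^{(k)}$ on $V_N^\perp$. This block therefore has rank $\delta(V_N)$. Every submatrix above the diagonal lies in such a block, and by symmetry
\begin{equation}\label{eq:rank}
  \text{the rank of }\Phi\text{ equals }\sup_N\delta(V_N).
\end{equation}

Small defects are produced by invariant subspaces.

\begin{lemma}\label{lem:flag}
Let $\EE_1\subset\EE_2\subset\cdots$ be finite-dimensional $L$-invariant subspaces of $\mathrm{C}^\infty[-1,1]$. Suppose that $\EE_n\cap\XX$ has codimension at most $r$ in $\EE_n$ for all $n$, and that $\bigcup_n\EE_n\cap\XX$ is dense in $\mathrm{L}_2$. Then there is an admissible basis of rank at most $r$ such that every nonzero $\EE_n\cap\XX$ is one of the $V_N$. It can be chosen real if $k$ is even, the $\EE_n$ are closed under conjugation and $L$ has only real eigenvalues on them.
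\end{lemma}

\begin{proof}
Triangularising $L$ on $\EE_1$ and on each $\EE_{n+1}/\EE_n$, we refine the chain to one of invariant subspaces $\EE$ whose dimensions increase by one. The spaces $V=\EE\cap\XX$ grow by at most one dimension at a time, have codimension at most $r$ in $\EE$, and satisfy $V+LV\subset\EE$. Discard repetitions, apply the Gram--Schmidt process and use \eqref{eq:rank}. Under the additional assumptions all this can be done over $\mathbb{R}$.
\end{proof}

In the opposite direction, a small defect forces a polynomial relation.

\begin{lemma}\label{lem:relation}
Let $V\subset\XX$ have dimension $N$, let $\delta(V)<s$ and let $u_1,\ldots,u_s\in V$. There exist polynomials $p_1,\ldots,p_s$ of degree at most $N$, not all zero, such that
\[
  \sum_{j=1}^sp_j(t)\ip{u_j}{y}=0
\]
whenever $t\in\mathbb{R}$ and $y\in\mathrm{L}_2$ satisfy $\ip{Lv}{y}=t\ip{v}{y}$ for all $v\in V$.
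\end{lemma}

\begin{proof}
Regard $\sum_jp_ju_j=(L-t)v$ as a homogeneous linear system over the field $\mathbb{C}(t)$. Its $N+s$ unknowns are the $p_j$ and the coordinates of $v$ in $V$, and there are $\dim(V+LV)<N+s$ equations. By Cramer's rule there is a nonzero solution whose components are zero or, up to sign, minors of the coefficient matrix. Only $N$ columns depend on $t$, and they do so linearly, so these minors have degree at most $N$. If all the $p_j$ vanished we would have $(L-t)v(t)\equiv0$, which the leading coefficient of $v(t)$ rules out. Now take the inner product with $y$.
\end{proof}

Suitable functions $y$ are supplied by two self-adjoint realisations $A_\sigma$ of $L$, where $\sigma=\pm1$.
\begin{itemize}
\item For even $k$, the operator $A_\sigma$ acts in the space of $\mathrm{L}_2$ functions with $u(-x)=\sigma u(x)$. Its domain consists of the elements of $\XX$ with this parity.
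\item For odd $k$, it acts in $\mathrm{L}_2$. Its domain consists of all $u\in\mathrm{H}^k\cap\mathrm{H}_0^{m-1}$ with $u^{(m-1)}(-1)=\sigma u^{(m-1)}(1)$.
\end{itemize}
Both operators have compact resolvent, and we fix an orthonormal basis of eigenfunctions of each. An eigenfunction is denoted by $y$ and its eigenvalue by $t$, while $\mu=|t|^{1/k}$ is its \emph{frequency}. Negative eigenvalues occur only for odd $k$. They correspond to the positive ones under complex conjugation.

The derivatives of $y$ of order less than $k-m$ vanish at $\pm1$. Hence integration by parts gives, for every $u\in\mathrm{H}^k$,
\begin{equation}\label{eq:green}
  t\ip{u}{y}=\ip{Lu}{y}+B(u,y),\qquad
  B(u,y)=\sum_{a=0}^{m-1}\gamma_a\Bigl[u^{(a)}\,\bar y^{(k-1-a)}\Bigr]_{-1}^{1},
\end{equation}
with constants $\gamma_a$ of modulus one. Since $B(u,y)=0$ for $u\in\XX$, Lemma~\ref{lem:relation} applies to all these eigenfunctions.

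\begin{lemma}\label{lem:eigen}
Let $\sigma=\pm1$ and $\ell=(k+2)\pi$.
\begin{enumerate}
\item[(i)] Every open interval of length $\ell$ in $(0,\infty)$ contains the frequency of a positive eigenvalue of $A_\sigma$. Every interval of unit length contains at most $C$ frequencies, counted with multiplicity.
\item[(ii)] If $\mu$ is large enough then $\kappa=\mu^{m-k}y^{(k-m)}(1)$ satisfies $c\leq|\kappa|\leq C$, and
\begin{align}
  B(u,y)=\bar\kappa\sum_{a=0}^{m-1}\mu^{k-1-a}\Bigl\{&[\xi_a+O(\ee^{-c\mu})]\,u^{(a)}(1)\notag\\
  &+\sigma[\eta_a+O(\ee^{-c\mu})]\,u^{(a)}(-1)\Bigr\}.\label{eq:B}
\end{align}
The constants $\xi_a,\eta_a$ are nonzero and depend only on $k$, $a$ and the sign of $t$. For $a=m-1$ they do not depend on this sign.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Compare $A_\sigma$ with the periodic realisation of $L$ in the same space, whose eigenvalues are of the form $(\pi n)^k$. The two operators agree on a subspace of codimension at most $k$ in either domain. The number of eigenvalues of such an operator $A$ in $(t_0-\rho,t_0+\rho)$ is the largest dimension of a subspace on which $\|(A-t_0)u\|<\rho\|u\|$ for $u\neq0$. The two counts thus differ by at most $k$ in every bounded open interval, and (i) follows.

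(ii) Let $t>0$. Then $y=\sum_\omega\alpha_\omega\ee^{\omega\mu x}$, where $(-\ii\omega)^k=1$. Denote by $\Omega_+$ and $\Omega_-$ the sets of these roots with $\operatorname{Re}\omega\geq0$ and $\operatorname{Re}\omega\leq0$ respectively. Each consists of $k-m+1$ consecutive terms of a geometric progression with ratio $q=\ee^{2\pi\ii/k}$. Put $a_\omega=\alpha_\omega\ee^{\omega\mu}$ for $\omega\in\Omega_+$ and $b_\omega=\alpha_\omega\ee^{-\omega\mu}$ for $\omega\in\Omega_-$, and let $M$ be the largest modulus of these numbers. For $0\leq j<k$,
\begin{equation}\label{eq:bdry}
  \mu^{-j}y^{(j)}(1)=\sum_{\omega\in\Omega_+}a_\omega\omega^j+O(\ee^{-c\mu}M).
\end{equation}
The left-hand side is zero for $j<k-m$ and equals $\kappa$ for $j=k-m$. Solving this Vandermonde system, we obtain
\[
  a_\omega=\kappa a_\omega^0+O(\ee^{-c\mu}M),\qquad
  a_\omega^0=\prod_{\omega'\in\Omega_+\setminus\{\omega\}}(\omega-\omega')^{-1}\neq0.
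\]
The same argument applies to the $b_\omega$ at $x=-1$, with $\kappa$ replaced by
\begin{equation}\label{eq:kappa}
  \mu^{m-k}y^{(k-m)}(-1)=\sigma\epsilon\kappa,\qquad
  \epsilon=\begin{cases}(-1)^m,&k\text{ even},\\1,&k\text{ odd}.\end{cases}
\end{equation}
Therefore $M$ and $|a_{\ii}|$ are comparable to $|\kappa|$ for large $\mu$. The terms of $y$ with $\operatorname{Re}\omega\neq0$ have norm $O(\mu^{-1/2}M)$, and $\ee^{\pm\ii\mu x}$ are asymptotically orthogonal. Thus $\|y\|=1$ implies $c\leq|\kappa|\leq C$.

Let $j=k-m+l$, where $0\leq l\leq m-1$. By \eqref{eq:bdry}, $y^{(j)}(1)=\kappa\mu^j[c_j+O(\ee^{-c\mu})]$, where $c_j=\sum_\omega a^0_\omega\omega^j$ is a divided difference of $z^j$. It equals the complete symmetric polynomial of degree $l$ in the elements of $\Omega_+$. If $\omega_0$ is the first term of the progression, the $q$-binomial theorem yields
\[
  c_j=\omega_0^l\prod_{i=1}^l\frac{1-q^{k-m+i}}{1-q^i}.
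\]
This is nonzero because all the exponents lie between $1$ and $k-1$. The endpoint $-1$ is treated in the same way, and substitution in \eqref{eq:green} proves \eqref{eq:B}.

For $t<0$ we apply this to $\bar y$. The term $a=m-1$ involves only $y^{(k-m)}(\pm1)$, and these values are given by $\kappa$ and \eqref{eq:kappa} for both signs of $t$.
\end{proof}

\section{Barriers to convergence}

We begin with polynomials that isolate the individual terms of \eqref{eq:B}.

\begin{lemma}\label{lem:test}
There exist polynomials $f_{j,\tau}\in\XX$, where $0\leq j<m$ and $\tau=\pm1$, such that
\begin{equation}\label{eq:test}
  \ip{f_{j,\tau}}{y}=\bar\kappa\,\mu^{-k-1-j}\bigl[\delta_{\sigma,\tau}+O(\mu^{-1})\bigr]
\end{equation}
for the eigenfunctions $y$ of $A_\sigma$ with large positive eigenvalues.
\end{lemma}

\begin{proof}
By Hermite interpolation, choose a polynomial $f$ whose derivatives of order less than $3k$ vanish at $\pm1$, except for that of order $k+j$, which we fix by
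\[
  \xi_j\,(Lf)^{(j)}(1)=\tfrac12,\qquad \eta_j\,(Lf)^{(j)}(-1)=\tfrac12\tau.
\]
Then $B(f,y)=B(L^2f,y)=0$, and three applications of \eqref{eq:green} give
\[
  \ip{f}{y}=t^{-2}B(Lf,y)+t^{-3}\ip{L^3f}{y}.
\]
The claim follows from \eqref{eq:B}, since $\frac12(1+\sigma\tau)=\delta_{\sigma,\tau}$ and $3k\geq k+j+2$.
\end{proof}

The next two theorems concern a single subspace. By \eqref{eq:rank} they apply to every $V_N$ of a basis of the corresponding rank. The first rests on the fact that a polynomial cannot change sign too often.

\begin{theorem}\label{thm:one}
If $V\subset\XX$ has dimension $N\geq1$ and $\delta(V)\leq1$ then
\[
  \max_{\tau=\pm1}\dist(f_{0,\tau},V)\geq cN^{-k-1/2}.
\]
\end{theorem}

\begin{proof}
Let $u_\tau=f_{0,\tau}+w_\tau$ be the orthogonal projection of $f_{0,\tau}$ on $V$, and let $p_\pm$ be the polynomials of Lemma~\ref{lem:relation} for $u_\pm$. Put $R=\max\{4\ell N,R_0\}$, with $R_0$ a large constant. Choose $4N$ disjoint open intervals of length $\ell$ in $(R,2R)$. For each interval and each $\sigma$, select an eigenfunction $y$ of $A_\sigma$ with positive eigenvalue and with frequency in that interval. By \eqref{eq:test} there is a constant $c_1>0$ such that
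\[
  |\ip{f_{0,\sigma}}{y}|-|\ip{f_{0,-\sigma}}{y}|\geq c_1R^{-k-1}.
\]
Call $y$ \emph{good} if $|\ip{w_+}{y}|+|\ip{w_-}{y}|<c_1R^{-k-1}$, and \emph{bad} otherwise. If $y$ is good then $|\ip{u_\sigma}{y}|>|\ip{u_{-\sigma}}{y}|$. The relation $p_+(t)\ip{u_+}{y}+p_-(t)\ip{u_-}{y}=0$ then implies that either $p_+(t)=p_-(t)=0$ or $\sigma P(t)<0$, where $P=|p_+|^2-|p_-|^2$ is a real polynomial of degree at most $2N$.

Suppose that both eigenfunctions of an interval are good. Then $P(\mu^k)$ has a zero in the interval and, if $P\equiv0$, the polynomials $p_\pm(\mu^k)$ have a common zero there. In either case this can happen in at most $2N$ intervals.

Hence at least $2N$ of the selected eigenfunctions are bad. At least $N$ of them belong to the same operator and are orthonormal. Bessel's inequality gives
\[
  Nc_1^2R^{-2k-2}\leq2\bigl(\|w_+\|^2+\|w_-\|^2\bigr),
\]
and $R\leq CN$.
\end{proof}

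For larger ranks we use all $2m$ polynomials. Their coefficients \eqref{eq:test} involve $m$ consecutive powers of $\mu$, while the relation of Lemma~\ref{lem:relation} has coefficients that are polynomials in $\mu^k$. Cancellation between such terms is possible, but Newman's argument limits its extent.

\begin{theorem}\label{thm:root}
Let $V$ have dimension $N\geq1$.
\begin{enumerate}
\item[(i)] If $V\subset\XX$ and $\delta(V)<2m$ then
\[
  \max_{j,\tau}\dist(f_{j,\tau},V)\geq c\,\ee^{-C\sqrt N}.
\]
\item[(ii)] If $V\subset\mathrm{H}_0^k$ and $\delta(V)<2k$ then the same bound holds for a set of $2k$ polynomials in $\mathrm{H}_0^k$ which depends only on $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Denote the maximum by $\varepsilon$. Apply Lemma~\ref{lem:relation} to the projections $u_{j,\tau}$ of the $f_{j,\tau}$ on $V$, obtaining polynomials $p_{j,\tau}$, and let
\[
  h_\tau(z)=\sum_{j=0}^{m-1}z^{m-1-j}p_{j,\tau}(z^k),\qquad
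  H(\rho)=\max_{\tau=\pm1}\,\max_{|z|=\rho}|h_\tau(z)|.
\]
The degree of $h_\tau$ is at most $d=kN+m-1$. The exponents $m-1-j$ are distinct modulo $k$, so each summand is an average of the values of $h_\tau$ at the points $\ee^{2\pi\ii l/k}z$, with weights of modulus one. Consequently
\[
  \rho^{m-1-j}|p_{j,\tau}(\rho^k)|\leq H(\rho),
\]
and $h_+,h_-$ are not both zero.

Let $\mu^k$ be a large positive eigenvalue of $A_\sigma$. By \eqref{eq:test},
\[
  \ip{u_{j,\tau}}{y}=\bar\kappa\,\mu^{-k-1-j}\bigl[\delta_{\sigma,\tau}+O(\mu^{-1}+\varepsilon\mu^{k+m})\bigr].
\]
Substituting in the relation and multiplying by $\mu^{k+m}/\bar\kappa$, we deduce that
\begin{equation}\label{eq:small}
  |h_\sigma(\mu)|\leq C(\mu^{-1}+\varepsilon\mu^{k+m})H(\mu).
\end{equation}

We next find a frequency at which the left-hand side is not too small. Let
\[
  \Pi(\rho)=\prod_\zeta\frac{\bigl|\rho-|\zeta|\bigr|}{\rho+|\zeta|}\leq1,
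\]
where $\zeta$ runs, with multiplicity, over the zeros of those $h_\tau$ that do not vanish identically. There are at most $2d$ factors. Factorising $h_\tau$ shows that $|h_\tau(\rho)|\geq\Pi(\rho)\max_{|z|=\rho}|h_\tau(z)|$. Moreover,
\[
  \int_0^\infty\log\frac{|\rho-a|}{\rho+a}\,\frac{\mathrm{d}\rho}{\rho}=-\frac{\pi^2}{2},\qquad a>0,
\]
hence $\int_0^\infty\log\Pi(\rho)\dd\rho/\rho\geq-\pi^2d$. Put $K=\max\{2\pi\sqrt d,K_0\}$, with $K_0$ a large constant. There exists $\rho\in[\ee^K,\ee^{2K}]$ such that $\log\Pi(\rho)\geq-\pi^2d/K\geq-K/4$. For one of the signs $\sigma$ we thus have
\[
  |h_\sigma(\rho)|\geq\ee^{-K/4}H(\rho).
\]

Choose a positive eigenvalue $\mu^k$ of $A_\sigma$ with $\rho<\mu<\rho+\ell$. Since $d/\rho\leq K^2\ee^{-K}$ is small,
\[
  H(\mu)\leq H(\rho+\ell)\leq(1+\ell/\rho)^dH(\rho)\leq2H(\rho).
\]
Bernstein's inequality in the disc of radius $\rho+\ell$ gives $|h_\sigma'|\leq2dH(\rho)/\rho$ in $[\rho,\mu]$. Therefore
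\[
  |h_\sigma(\mu)|\geq\bigl(\ee^{-K/4}-2\ell K^2\ee^{-K}\bigr)H(\rho)\geq\tfrac12\ee^{-K/4}H(\rho).
\]
Comparison with \eqref{eq:small} yields $\ee^{-K/4}\leq C\bigl(\ee^{-K}+\varepsilon\,\ee^{2(k+m)K}\bigr)$. For large $K_0$ this implies $\varepsilon\geq c\,\ee^{-(2k+2m+1)K}$, and $K\leq C\sqrt N$.

(ii) In place of the eigenfunctions of $A_\sigma$ take $y=\ee^{\ii\mu x}/\sqrt2$, where $\mu>0$ and $\ee^{-2\ii\mu}=\sigma$. For each $\sigma$ these frequencies have spacing $\pi$. Formul\ae\ \eqref{eq:green} and \eqref{eq:B} now hold with $m$ replaced by $k$, with $\kappa=y(1)$ and with $\xi_a=-\eta_a=\gamma_a(-\ii)^{k-1-a}$. Furthermore, $B(v,y)=0$ for $v\in\mathrm{H}_0^k$. The proofs of Lemma~\ref{lem:test} and of part (i) use nothing about $m$ beyond these facts and $m\leq k$. They apply with $k$ in place of $m$, and the polynomials of the lemma then lie in $\mathrm{H}_0^k$.
\end{proof}

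Both thresholds are met by Jacobi W-functions.

\begin{corollary}\label{cor:jacobi}
Let $p=m$ or $p=k$. For the Jacobi W-functions with $\alpha=\beta=2p$, the matrix $\DDD^{[k]}$ has semi-separability rank exactly $2p$, and $e_N(f)$ decays geometrically for every $f\in\mathrm{H}_0^p$ analytic in a neighbourhood of $[-1,1]$. No admissible basis in $\mathrm{H}_0^p$ of smaller rank satisfies $N^{-1/2}\log e_N(f)\to-\infty$ for all polynomials $f\in\mathrm{H}_0^p$.
\end{corollary}

\begin{proof}
Here $V_N$ consists of the polynomials in $\mathrm{H}_0^p$ of degree less than $N+2p$. It has codimension $2p$ in an $L$-invariant space, so the rank is at most $2p$. Convergence is geometric because $f/(1-x^2)^p$ is analytic. The last assertion follows from Theorem~\ref{thm:root}. It also shows that the rank of the Jacobi basis cannot be less than $2p$.
\end{proof}

For the first derivative and real bases we need no assumption on convergence.

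\begin{theorem}\label{thm:real}
No real orthonormal basis of $\mathrm{L}_2(-1,1)$ contained in $\mathrm{H}_0^1$ has a differentiation matrix of semi-separability rank less than~2.
\end{theorem}

\begin{proof}
Suppose that such a basis exists. The function $G(z)=\int_{-1}^1\varphi_0(x)\ee^{zx}\dd x$ is nonzero, entire of exponential type, and real for real $z$. If all its zeros were real, Hadamard's factorisation would give
\[
  |G(\ii s)|=G_0s^n\prod_j(1+s^2/z_j^2)^{1/2},\qquad s>0,
\]
with $G_0>0$, $n\in\mathbb{Z}_+$ and real $z_j\neq0$. This contradicts the Riemann--Lebesgue lemma. Let $z$ therefore be a nonreal zero and put $\Lambda(u)=\int_{-1}^1u\ee^{zx}\dd x$, so that $\Lambda(u')=-z\Lambda(u)$ for $u\in\mathrm{H}_0^1$.

We prove by induction that $\Lambda$ annihilates every $V_N$, working with real spans. This is true for $N=1$; assume it for $N$. The space $V_N$ is not invariant under differentiation, because $\mathrm{H}_0^1$ contains no exponential. Choose $u\in V_N$ with $u'\notin V_N$, and note that $\Lambda(u')=0$.

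If $u'\in V_{N+1}$ then $V_{N+1}=V_N+\mathbb{R}u'$ and we are done. Otherwise $\delta(V_{N+1})\leq1$ forces $\varphi_N'=a\varphi_N+bu'+v$, with $a,b\in\mathbb{R}$ and $v\in V_N$. Then $(z+a)\Lambda(\varphi_N)=0$, whence $\Lambda(\varphi_N)=0$. Thus $\Lambda$ annihilates the whole basis, contrary to completeness.
\end{proof}

\section{Bases of rank one and two}

We now show that the barriers are attained. For even $k$ we use both operators $A_\sigma$, treating the even and odd parts of a function separately. For odd $k$ we use only $\sigma=(-1)^m$. In either case we write $A=A_\sigma$ and consider smooth $f\in\XX$ in its domain. Repeated use of \eqref{eq:green} gives, for $t\neq0$ and every $J\geq1$,
\begin{equation}\label{eq:expand}
  t\ip{f}{y}=\sum_{l=1}^Jt^{-l}B(L^lf,y)+t^{-J}\ip{L^{J+1}f}{y}.
\end{equation}

\begin{theorem}\label{thm:attain}
For every $k$ there is an admissible basis of rank at most~1 such that $e_N(f)=O(N^{-k-1/2})$ for all $f\in\XX\cap\mathrm{C}^\infty[-1,1]$.
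\end{theorem}

\begin{proof}
Let $\EE_n$ be spanned by the eigenfunctions with $\mu\leq n$, so that $\dim\EE_n\leq Cn$. By \eqref{eq:expand} with $J=1$ we have $\ip{f}{y}=O(\mu^{-k-1})$. The projection $u$ of $f$ on $\EE_n$ therefore satisfies $\|f-u\|=O(n^{-k-1/2})$. For even $k$ we have $\EE_n\subset\XX$, and the eigenfunctions form the required basis.

For odd $k$, the space $\EE_n\cap\XX$ is cut out of $\EE_n$ by the single condition $v^{(m-1)}(1)=0$. The expansion of $f$ converges in $\mathrm{H}^k$, and $|y^{(m-1)}(1)|=|\kappa|\mu^{m-1}$. Hence $u^{(m-1)}(1)=(u-f)^{(m-1)}(1)=O(n^{m-1-k})$. By Lemma~\ref{lem:eigen}, the functional $v\mapsto v^{(m-1)}(1)$ has norm at least $cn^{m-1/2}$ on $\EE_n$ for large $n$. A correction of norm $O(n^{-k-1/2})$ thus moves $u$ into $\EE_n\cap\XX$. Now apply Lemma~\ref{lem:flag} with $r=1$.
\end{proof}

Slow convergence is caused by the boundary terms in \eqref{eq:expand}. Polynomials reproduce them at the cost of rank $2m$. We shall instead generate all of them approximately from a single function for each operator $A$, by means of rational functions of $A$.

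Let $g=(1-x^2)^{m-1}$, except that $g=x(1-x^2)^{m-1}$ when $k$ is even and $\sigma=-1$. Then $Lg=0$, $g\in\mathrm{H}_0^{m-1}$ and $g^{(m-1)}(-1)=-\sigma\epsilon g^{(m-1)}(1)\neq0$, with $\epsilon$ as in \eqref{eq:kappa}. By \eqref{eq:green} and \eqref{eq:kappa},
\begin{equation}\label{eq:g}
  t\ip{g}{y}=2\gamma_{m-1}\,g^{(m-1)}(1)\,\bar\kappa\,\mu^{k-m}.
\end{equation}
The operator $A$ is invertible. Indeed, for even $k$ it is positive. For odd $k$ an element of its kernel is a multiple of $g$, and $g$ violates the last boundary condition. In particular, $\|u\|_{\mathrm{H}^k}\leq C\|Au\|$ on its domain.

Let $\nu=1$ for even $k$ and $\nu=2$ for odd $k$, and define
\[
  Q_n(t)=\prod_{j=0}^n(t^\nu+2^j)^n,\qquad
  Z_n(t)=\prod_{j=0}^n\Bigl(\frac{t^\nu-2^j}{t^\nu+2^j}\Bigr)^{n}.
\]
On the spectrum of $A$ we have $t^\nu>0$, hence $|Z_n(t)|\leq1$. If $1\leq t^\nu\leq2^n$ then one of the quotients is at most $\frac13$ in modulus, and $|Z_n(t)|\leq3^{-n}$.

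\begin{lemma}\label{lem:rational}
Let $0<\theta<1$. There is a rational function $R_\theta$, with denominator $Q_n$ and vanishing at infinity, such that for all real $t$ with $t^\nu>0$
\[
  |R_\theta(t)-t_+^{-\theta}|\leq C_\theta|Z_n(t)|\,|t|^{-\theta}.
\]
Here $t_+^{-\theta}$ means $t^{-\theta}$ for $t>0$ and zero for $t<0$, and $C_\theta$ is independent of $n$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the positively oriented boundary of the sector $|\arg s|<\pi/(2\nu)$. Note that $|Z_n|=1$ on $\Gamma$, and put
\[
  R_\theta(t)=\frac1{2\pi\ii}\int_\Gamma\frac{Z_n(s)-Z_n(t)}{s-t}\,\frac{s^{-\theta}}{Z_n(s)}\dd s.
\]
The first quotient is a polynomial of degree less than $\deg Q_n$ in each variable, divided by $Q_n(s)Q_n(t)$. Hence the integral converges and $R_\theta$ has the stated form. By Cauchy's formula, $(2\pi\ii)^{-1}\int_\Gamma s^{-\theta}(s-t)^{-1}\dd s=t_+^{-\theta}$. The error is thus at most
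\[
  \frac{|Z_n(t)|}{2\pi}\int_\Gamma\frac{|s|^{-\theta}}{|s-t|}\,|\mathrm{d}s|,
\]
and the claim follows by scaling.
\end{proof}

\begin{theorem}\label{thm:two}
For every $k\geq1$ there is an admissible basis of rank~2 with the following properties.
\begin{enumerate}
\item[(i)] If $f\in\XX$ is analytic in a neighbourhood of $[-1,1]$ then
\[
  \min_{u\in V_N}\|f-u\|_{\mathrm{H}^k}=O(\ee^{-c\sqrt N}).
\]
\item[(ii)] If $f\in\XX\cap\mathrm{C}^\infty[-1,1]$ then this minimum is $O(N^{-s})$ for every $s>0$.
\item[(iii)] The basis functions are finite sums of terms $ax^j\ee^{\lambda x}$. They are real if $k$ is even.
\end{enumerate}
\end{theorem}

\begin{proof}
We first define the spaces. For a nonzero polynomial $q$ let
\[
  \EE(q)=\{u\in\mathrm{C}^\infty[-1,1]:\ q(L)u=0,\ \ L^ju\in\mathrm{H}_0^{m-1}\text{ for all }j\geq0\}.
\]
This is an $L$-invariant space of exponential polynomials, of dimension at most $k\deg q$. Its elements lack just two of the boundary conditions that define $\XX$, so $\EE(q)\cap\XX$ has codimension at most~2 in it. We take
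\[
  \EE_n=\EE(q_n),\qquad q_n(z)=z^{n+1}Q_n(z)\prod_{\mu\leq n^2}(z-t),
\]
the product running over the eigenvalues $t$ of the operators in use with frequency at most $n^2$. Since $q_n$ divides $q_{n+1}$, the spaces are nested. By Lemma~\ref{lem:eigen}(i), $\dim\EE_n\leq Cn^2$.

The space $\EE_n$ contains $g$ and all eigenfunctions with $\mu\leq n^2$. Suppose that $w\in\EE(q)$ lies in the space on which $A$ acts and that $\lambda$ is not an eigenvalue of $A$. Then $v=(A-\lambda)^{-1}w$ is smooth, lies in $\mathrm{H}_0^{m-1}$ and satisfies $Lv=\lambda v+w$. Hence $v\in\EE((z-\lambda)q)$. Let $R$ be a rational function which vanishes at infinity and whose denominator divides $z^nQ_n(z)$. Expanding $R$ in partial fractions, we conclude that $R(A)g$ belongs both to $\EE_n$ and to the domain of $A$.

Next we approximate $f$. Let $n$ be large, let $1\leq J\leq n$ and put
\[
  S_l=\max_{0\leq a<m}\|f^{(kl+a)}\|_\infty,\qquad S=\sum_{l=1}^JS_l\,n^{-2k(l-1)}.
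\]
For $\mu>n^2$, comparison of \eqref{eq:B} with \eqref{eq:g} shows that
\[
  B(L^lf,y)=t\ip{g}{y}\sum_{a=0}^{m-1}\mu^{m-1-a}\bigl[\beta^{\pm}_{l,a}+O(\ee^{-c\mu}S_l)\bigr].
\]
Here the superscript is the sign of $t$, the coefficients $\beta^\pm_{l,a}$ are otherwise independent of $y$, and $|\beta^\pm_{l,a}|\leq CS_l$. For odd $k$ we have $\beta^+_{l,m-1}=\beta^-_{l,m-1}$. For even $k$ only the positive sign occurs, and we put $\beta^-_{l,a}=0$.

If $a<m-1$ then $t^{-l}\mu^{m-1-a}=\pm t^{1-l}|t|^{-\theta_a}$, where $\theta_a=1-(m-1-a)/k\in(0,1)$. This suggests the choice
\[
  R(t)=\sum_{l=1}^J\Bigl\{\beta^+_{l,m-1}t^{-l}
  +t^{1-l}\sum_{a=0}^{m-2}\bigl[\beta^+_{l,a}R_{\theta_a}(t)-\beta^-_{l,a}R_{\theta_a}(-t)\bigr]\Bigr\}.
\]
It vanishes at infinity and its denominator divides $t^nQ_n(t)$, because $Q_n$ is even whenever the terms $R_{\theta_a}(-t)$ are present. We substitute in \eqref{eq:expand} and use Lemma~\ref{lem:rational}, together with $|t\ip{g}{y}|\leq C\mu^{k-m}$. For $\mu>n^2$ the outcome is
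\begin{equation}\label{eq:coeff}
  |t\ip{f-R(A)g}{y}|\leq CS\,\frac{|Z_n(t)|+\ee^{-c\mu}}{\mu}+n^{-2kJ}|\ip{L^{J+1}f}{y}|.
\end{equation}

Let $u\in\EE_n$ be the sum of $R(A)g$ and the projection of $f-R(A)g$ on the eigenfunctions with $\mu\leq n^2$. We split the remaining eigenfunctions according to whether $t^\nu\leq2^n$ or not. By Lemma~\ref{lem:eigen}(i),
\[
  \sum_{\mu>n^2}\frac{(|Z_n(t)|+\ee^{-c\mu})^2}{\mu^2}
  \leq C\bigl(9^{-n}+2^{-n/(k\nu)}+\ee^{-2cn^2}\bigr).
\]
Therefore \eqref{eq:coeff} and Parseval's identity give
\begin{equation}\label{eq:final}
  \|f-u\|_{\mathrm{H}^k}\leq C\|A(f-u)\|\leq C\bigl(\ee^{-cn}S+n^{-2kJ}\|L^{J+1}f\|\bigr).
\end{equation}

For even $k$ we already have $u\in\XX$. For odd $k$ we have $|u^{(m-1)}(1)|\leq C\|f-u\|_{\mathrm{H}^k}$. We subtract from $u$ a multiple of one fixed eigenfunction with $\kappa\neq0$, so as to make this value zero. The result lies in $\EE_n\cap\XX$ and still obeys the outer inequality in \eqref{eq:final}.

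If $f$ is merely smooth, we keep $J$ fixed. Then $S$ is bounded and the error is $O(n^{-2kJ})$. If $f$ is analytic then $\|f^{(j)}\|_\infty\leq C_f(K_fj)^j$ for $j\geq1$, with some $K_f\geq1$, and we take $J=n$. Once $K_fk(n+1)\leq n^2/2$, we have
\[
  S_l\leq C_f(n^2/2)^{k(l+1)}\quad(l\leq n),\qquad
  \|L^{n+1}f\|\leq\sqrt2\,C_f(n^2/2)^{k(n+1)}.
\]
Thus $S\leq C_fn^{4k}$, and the last term in \eqref{eq:final} is $O(n^{2k}2^{-n})$. The error is $O(\ee^{-cn})$.

In particular, $\bigcup_n\EE_n\cap\XX$ is dense in $\mathrm{L}_2$, and Lemma~\ref{lem:flag} supplies an admissible basis of rank at most~2. Its space $V_N$ contains $\EE_n\cap\XX$ whenever $N\geq Cn^2$, which proves (i) and (ii). For even $k$ the zeros of $q_n$ are real, so the basis can be chosen real. Finally, the rank is exactly~2 by (ii) and Theorem~\ref{thm:one}.
\end{proof}

\section{Reflections on rank and accuracy}

Iserles (2025) asks whether the semi-separability rank is connected with the number of parameters of the underlying orthogonal polynomials. In a compact interval, once all bases are admitted, two other counts emerge. The least rank compatible with spectral accuracy is 2, the number of endpoints. The least rank compatible with geometric convergence is $2m$, the number of boundary conditions. The two coincide for $k=1,2$ and first differ for the third derivative. For a clamped beam they are 2 and 4, and rank~3 can improve on rank~2 at most by the constant in the exponent.

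We have not determined that constant. It is natural to expect it to increase with the rank, and to look for its value in the theory of Hermite--Pad\'e approximation.

For odd $k$ the basis of Theorem~\ref{thm:two} is allowed to be complex. The spaces $\EE_n$ are nevertheless closed under conjugation, since $q_n$ is real and is either even or odd. Refining them by real invariant subspaces of $\mathrm{d}^k/\mathrm{d}x^k$, in steps of dimension at most two, gives a real basis of rank at most~3 with the same convergence. We do not know whether a real basis of rank~2 can achieve this for odd $k\geq3$.

Lastly, Theorem~\ref{thm:two} is a statement about structure and approximation. Its basis is tied to one value of $k$ and contains very thin boundary layers, and we make no claim about conditioning or about fast computation of expansion coefficients. The lower bounds require no such qualification. If geometric convergence is wanted, no admissible basis has a smaller rank than Jacobi W-functions with $\alpha=\beta=2m$.

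\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Adcock, B. (2011), `On the convergence of expansions in polyharmonic eigenfunctions', \emph{J. Approx. Theory} \textbf{163}, 1638--1674.

Fasino, D. (2005), `Rational Krylov matrices and QR steps on Hermitian diagonal-plus-semiseparable matrices', \emph{Numer. Linear Algebra Appl.} \textbf{12}, 743--754.

Glover, K., Lam, J. \& Partington, J. R. (1991), `Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants', \emph{Math. Control Signals Systems} \textbf{4}, 233--246.

Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.

Iserles, A. (2025), `On semi-separability and differentiation matrices', arXiv:2512.07365.

Iserles, A. \& Webb, M. (2019), `Orthogonal systems with a skew-symmetric differentiation matrix', \emph{Found. Comput. Math.} \textbf{19}, 1191--1221.

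Iserles, A. \& Webb, M. (2026), `T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix', arXiv:2603.11628.

Newman, D. J. (1964), `Rational approximation to $|x|$', \emph{Michigan Math. J.} \textbf{11}, 11--14.

Olver, S. \& Townsend, A. (2013), `A fast and well-conditioned spectral method', \emph{SIAM Rev.} \textbf{55}, 462--489.

Van Barel, M., Fasino, D., Gemignani, L. \& Mastronardi, N. (2005), `Orthogonal rational functions and structured matrices', \emph{SIAM J. Matrix Anal. Appl.} \textbf{26}, 810--829.

Vandebril, R., Van Barel, M. \& Mastronardi, N. (2008), \emph{Matrix Computations and Semiseparable Matrices}, Vol.~1, Johns Hopkins University Press, Baltimore.

\endgroup
\end{document}
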